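# One Dimension's Worth: The Limits of Learned Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvano, Possnig and Tolvanen (2026) show that a Q-learning sender who shares the receiver's preferences can settle only on languages that realize almost all the gains from communication on a fine grid. Their state is a single number. We show that the guarantee fails for a uniform state with $d\ge2$ coordinates, and we find what replaces it. In their low-temperature regime, every stable language realizes at least a share $1/(16d)$ of the surplus. This is tight up to a constant factor. On grids with $K\equiv1\pmod 4$ points per side, a language that reports only the most extreme coordinate is attracting. Its share is below $3/d$ and tends to $3/(d+2)$ as the grid is refined. The failure depends on the temperature. If exploration vanishes and the temperature is at least $1/K$ and $o(1/\log K)$, then in each fixed dimension $d\ge 2$ the languages that are stable under synchronous updating become efficient.

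## 1 Introduction

An algorithm watches several quantities that matter to a decision maker and sends her one message each period. It wants exactly what she wants. Its vocabulary is large enough to describe every situation, and it learns which words to use from the payoffs they bring.

*Will it learn to talk about all of these quantities? If not, how much can it permanently leave out?*

Calvano, Possnig and Tolvanen (2026), henceforth CPT, give a reassuring answer when there is one quantity. With $K$ equally likely states, the worst language on which their learner can settle realizes a share $1-O(1/K)$ of the surplus from full revelation. The reason is particular to their learning model. A word that is sent only as an experiment induces the action that is optimal under the prior. Such words force the language to be precise at the prior mean. Neighboring pools must have similar sizes, so this precision spreads over the whole line.

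We ask how far this mechanism reaches. Consider a platform that advises a host on both a weekday price and a weekend price. Its algorithm may learn to report only which of the two demands is further from normal, and by how much. This *headline language* is perfectly precise at the prior mean, and it describes the leading quantity almost exactly. Yet it never moves the other price, and it forgoes a quarter of the surplus however fine the grid. No experiment helps, since a new word means only that everything is normal.

We prove three results for a uniform state on a $d$-dimensional grid with $K$ points per side.

First, for $d\ge2$ and $K\equiv1\pmod4$, the headline language is an attractor when exploration and temperature are small. If payoff noise has full support, the algorithm converges to it with positive probability from every initial condition. Its share of the surplus is less than $3/d$ and tends to $3/(d+2)$ (Theorem 1).

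Second, nothing stable is much worse. For every $d$ and $K$, in CPT's regime of small exploration and much smaller temperature, every stable language realizes a share of at least $1/(16d)$ (Theorem 2). Revealing a single coordinate yields $1/d$. Up to constants, then, the mechanism guarantees one dimension's worth of information.

Third, a designer can remove the trap by keeping the temperature above the grid spacing. If exploration vanishes and the temperature is at least $1/K$ and $o(1/\log K)$, the share of every stable language tends to one in each fixed dimension $d\ge2$ (Theorem 3).

CPT use two differential equations to describe learning, one asynchronous and one synchronous. Theorems 1 and 2 hold for both, while Theorem 3 is proved for the synchronous one. Like CPT's guarantee, our results concern the worst place where learning can come to rest. They do not say how likely that outcome is.

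## 2 Related Literature

The closest work is CPT, who place a Q-learner in the game of Crawford and Sobel (1982). We take from them the model, the welfare measure and the insight that stability isolates the mean state. Their welfare argument orders pools along a line, which cannot be done here. Condorelli and Furlan (2023) simulate learning on both sides. Pawlowitsch (2008) and Hu, Skyrms and Tarrès (2011) show that adaptive dynamics can stop at inefficient languages in signaling games without a spatial structure. We know of no earlier welfare bound for reinforcement-learned cheap talk with a multidimensional state.

Jäger, Metzger and Riedel (2011) identify the equilibria of common-interest games in several dimensions with Voronoi tessellations and study their evolutionary stability. Their languages are coarse because words are scarce. Low-dimensional communication also arises when the receiver's behavior is restricted (Lipnowski and Ravid, 2026), and comparisons across dimensions arise under conflicting interests (Chakraborty and Harbaugh, 2007). Our example has none of these frictions.

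Geometrically, the headline language approximates a self-consistent set in the sense of Hastie and Stuetzle (1989) and Tarpey and Flury (1996). Duchamp and Stuetzle (1996) show that self-consistent planar curves are saddle points of the quadratic loss. This suggested to us that a grid could stabilize such a set and that smoothing could destabilize it.

Two ideas behind Theorem 3 are borrowed. Second-order conditions for softmax clustering go back to Rose, Gurewitz and Fox (1990), and their hard counterparts are a standard tool in quantization (for example, Pagès and Yu, 2016). Proving rigidity through a quantity that is monotone across scales is a strategy from the theory of minimal surfaces. We derive the particular formula that we need in the appendix.

## 3 The Model

Let $\Omega=[-1,1]^d$. Let $\mathbf S_K\subset\Omega$ be the grid with $K\ge2$ equally spaced points per side, including the endpoints. It has spacing $h=2/(K-1)$ and $N=K^d$ points. The state $X$ is uniform on $\mathbf S_K$. Each coordinate has mean zero and variance
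$$\sigma^2=\frac{K+1}{3(K-1)}>\frac13 .$$
The sender observes the state $x$ and sends one of $N$ messages. The receiver chooses $y\in\mathbb R^d$, and both obtain $-|x-y|^2$. For $d=1$ this is CPT's no-bias game, up to a change of units.

### 3.1 The learning algorithm

The sender keeps a table $Q(x,m)$. Given a temperature $\tau>0$ and an exploration rate $\varepsilon\in(0,1/2]$, put
$$\mu(x,m)=\frac{e^{Q(x,m)/\tau}}{\sum_{m'}e^{Q(x,m')/\tau}},\qquad \bar\mu(x,m)=(1-\varepsilon)\mu(x,m)+\frac\varepsilon N .$$
We hold $\tau$ and $\varepsilon$ fixed during a run. Messages are drawn from $\bar\mu$. The receiver knows the current policy and plays her posterior mean,
$$y_m=\frac1{W_m}\sum_x\bar\mu(x,m)\,x,\qquad W_m=\sum_x\bar\mu(x,m)\in[\varepsilon,N].$$
Let $u(Q)$ be the table with entries $u(x,m,Q)=-|x-y_m|^2$. On the $j$th visit to the pair $(x,m)$, the sender updates
$$Q(x,m)\leftarrow(1-\alpha_j)Q(x,m)+\alpha_j\big(u(x,m,Q)+\eta\big).\tag{1}$$
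The shocks $\eta$ are i.i.d. with mean zero and finite variance. The step sizes $\alpha_j\in(0,1]$ satisfy $\sum\alpha_j=\infty$ and $\sum\alpha_j^2<\infty$.

Following CPT, we evaluate a policy by its share of the surplus,
$$U(\mu)=1-\frac{\mathbb E\,|X-\mathbb E[X\mid m]|^2}{d\sigma^2}=\frac{\mathbb E\,|\mathbb E[X\mid m]|^2}{d\sigma^2},$$
where $m$ is drawn from $\mu$. This function is continuous. It equals $0$ under babbling and $1$ under full revelation.

## 4 Preliminary Results

CPT analyze (1) through the equations
$$\dot Q(x,m)=\bar\mu(x,m)^{\theta}\big(u(x,m,Q)-Q(x,m)\big),\qquad\theta\in\{0,1\}.\tag{2}$$
The *asynchronous* equation, $\theta=1$, is their main one. The *synchronous* equation, $\theta=0$, appears in their appendix. It describes learners whose step sizes offset how often a message is tried, as in Leslie and Collins (2005). Both equations have the same rest points, namely the solutions of $Q=u(Q)$.

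**Definition 1.** A rest point is *$\theta$-stable* if the Jacobian of (2) has no eigenvalue with positive real part. It is *stable* if it is $\theta$-stable for at least one $\theta$. It is *attracting* if, for both values of $\theta$, all eigenvalues have negative real part.

Stability excludes only the linearly unstable rest points, which CPT also discard. Our example satisfies the strongest of these notions, and our low-temperature guarantee needs only the weakest.

**Lemma 1.** *A $0$-stable rest point exists. At every rest point, for every $m$,*
$$\sum_x\mu(x,m)(x-y_m)=\frac{\varepsilon}{1-\varepsilon}\,y_m.\tag{3}$$
*If the rest point is stable, then for every $x$ and $m$,*
$$\bar\mu(x,m)\,\mu(x,m)\big(1-\mu(x,m)\big)\,|x-y_m|^2\le\tau N^2W_m.\tag{4}$$
*If it is $0$-stable, then for every $m$,*
$$\sum_x\mu(x,m)\big(1-\mu(x,m)\big)\,|x-y_m|^2\le d\,\tau W_m.\tag{5}$$

The two inequalities limit mixing by states that are far from the action they induce. When such a state uses a word more often, the word's meaning moves toward that state, which reinforces its use. All proofs are in the appendix.

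## 5 Low Temperature

CPT fix the grid and let $\varepsilon$ and $\tau/\varepsilon^2$ vanish. This section covers that regime.

Suppose that $K=2n+1$ with $n\ge2$ even, and write states as $x=z/n$ with $z\in\{-n,\dots,n\}^d$. The *level* of a state is $r=\max_i|z_i|$.

**Definition 2 (Headline language, $\mu^H$).** In a state of level $r\ge1$, the sender selects a coordinate $i$ with $|z_i|=r$. It takes the first such coordinate if $r$ is even and the last if $r$ is odd. It then reports
$$\big(i,\ \operatorname{sign}z_i,\ \lceil r/2\rceil\big).$$
These reports use $dn$ messages. In state $0$ the sender mixes uniformly over the remaining messages, which we call *spare*.

For $d=2$ and $K=5$ the language is
$$\begin{matrix}
\leftarrow&\uparrow&\uparrow&\uparrow&\rightarrow\\
\leftarrow&\uparrow&\uparrow&\uparrow&\rightarrow\\
\leftarrow&\leftarrow&\circ&\rightarrow&\rightarrow\\
\leftarrow&\downarrow&\downarrow&\downarrow&\rightarrow\\
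\leftarrow&\downarrow&\downarrow&\downarrow&\rightarrow
\end{matrix}$$

The pairing of levels and the alternating tie-break both matter. If the sender reported the level exactly, a state with two equally extreme coordinates would be indifferent between two reports. Pairing places each action strictly between two levels. A coordinate that wins ties at the upper level and loses them at the lower level has its action pulled upward. That shift makes the prescribed tie-break strictly optimal at both levels.

**Theorem 1.** *For each $d\ge2$ there is $c_d>0$ with the following property. Let $K\ge5$ satisfy $K\equiv1\pmod4$, and suppose that*
$$\varepsilon\le c_dK^{-3},\qquad \tau\log(1/\varepsilon)\le c_dK^{-3}.$$

1. *There is an attracting rest point $Q^*$ whose policy $\mu^*$ satisfies $\|\mu^*-\mu^H\|_\infty\le\varepsilon$.*
2. *If the shocks have full support on $\mathbb R$, then from every initial table the algorithm (1) converges to $Q^*$ with positive probability.*
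3. *We have $U(\mu^*)<3/d$, and $U(\mu^*)\to3/(d+2)$ as $K\to\infty$.*

The condition on $\tau$ follows from the condition on $\varepsilon$ whenever $\tau\le\varepsilon^2$. At CPT's grid size, $K=21$, their bound for one coordinate is 98 percent. The headline language realizes less than 75 percent with two coordinates and less than 30 percent with ten.

The example does not contradict CPT's observation that the mean state is revealed. That part of their analysis holds in every dimension.

**Proposition 1.** *Fix $d$ and $K$. Take stable rest points along a sequence with $\varepsilon\to0$ and $\tau/\varepsilon^2\to0$, and suppose that $\mu\to\mu^0$ and $y_m\to y_m^0$ for all $m$. Let $Y=y^0_m$, with $m$ drawn from $\mu^0(X,\cdot)$. Then $\mathbb E[X\mid Y]=Y$, and $Y$ is a nearest point to $X$ among the $y_m^0$. Moreover, at least one of the following holds:*

1. *$Y=X$ almost surely.*
2. *Some $y_m^0$ equals $0$, and $Y=0$ only if $X=0$.*

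Precision at the mean no longer spreads in every direction, but it still secures a definite amount of information.

**Theorem 2.** *For all $d\ge1$ and $K\ge2$ there is $\delta>0$ such that, if $\varepsilon\le\delta$ and $\tau\le\delta\varepsilon^2$, the policy at every stable rest point satisfies*
$$U(\mu)\ge\frac1{16\,d}.$$

To see why, suppose that welfare were very small. Most states would then induce actions close to the prior mean, though different from it by Proposition 1. Let $a$ be the largest norm among these small actions. The option of inducing that action is worth order $a$ to the sender. Since the actions are posterior means, together they deliver at most $a^2$. Hence $a$ cannot be small, and the option alone yields the bound.

Theorems 1 and 2 determine the worst-case share to within a factor of 48, uniformly over $d\ge2$ and $K\equiv1\pmod 4$.

## 6 Higher Temperature

*Is the loss caused by the dimension alone?*

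It is not. The pools of the headline language are wide and thin. Tilting their boundaries would convey information about the neglected coordinates. At a very low temperature, a slight tilt changes no state's message, so the learner receives no reward for it. At a higher temperature, states near a boundary respond gradually.

**Theorem 3.** *Fix $d\ge2$. Consider a sequence of parameters with*
$$K\to\infty,\qquad\varepsilon\to0,\qquad\tau\ge1/K,\qquad\tau\log K\to0.$$
*Along every corresponding sequence of $0$-stable rest points, $U(\mu)\to1$.*

The proof studies the limit of the set of induced actions. Stability forces every pool that survives in the limit to be round. It also forces the limit set to be infinite, so the actions accumulate somewhere.

The remaining danger is a language whose round pools grow geometrically with their distance from an accumulation point. On a line, this is excluded because adjacent pools have almost equal lengths. In higher dimensions we exclude it with a monotonicity formula (Lemma 5), which shows that every state near an accumulation point is revealed.

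## 7 Robustness

The incentives that support the headline language do not require uniformity. Suppose that the coordinates $z_i$ are i.i.d., symmetric and of full support on $\{-n,\dots,n\}$. Let $p_r=\mathbb P(z_1=r)$ and $F_r=\mathbb P(|z_1|\le r)$. Given the report $(i,+,k)$, the odds of level $2k$ against level $2k-1$ are
$$\frac{p_{2k}}{p_{2k-1}}\Big(\frac{F_{2k}}{F_{2k-2}}\Big)^{d-i}.$$
These odds decrease strictly in $i$. The comparisons in the proof of Lemma 2 therefore still show that every state strictly prefers its own action to every other induced action. The share of the surplus is at most $\mathbb E\max_iX_i^2/(d\,\mathbb EX_1^2)$.

The example does rely on a single learner handling all coordinates. A designer who observes payoffs coordinate by coordinate can run $d$ separate learners and apply CPT's guarantee to each.

## 8 Conclusion

With aligned interests and a low temperature, stability guarantees about one coordinate's worth of information. That is nearly everything for a scalar state, but a vanishing share as the number of coordinates grows.

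Three questions remain open. We do not know the best constant between $1/16$ and $3$. We do not know where inefficient stable languages disappear between the temperatures $K^{-3}/\log K$ and $K^{-1}$. Finally, extending Theorem 3 to asynchronous updating would require a substitute for (5), whose proof uses a symmetry of the synchronous Jacobian.

## A Proofs

Unless stated otherwise, $C$ denotes a constant that depends only on $d$ and may change from line to line.

### A.1 Proof of Lemma 1

Equation (3) restates $\sum_x\bar\mu(x,m)(x-y_m)=0$, using $\sum_xx=0$. Differentiation gives
$$\frac{\partial u(x,m,Q)}{\partial Q(x',m')}=\frac{2(1-\varepsilon)\langle x-y_m,x'-y_m\rangle}{\tau W_m}\;\mu(x',m)\big(\mathbf 1_{m=m'}-\mu(x',m')\big).\tag{6}$$
At a rest point the Jacobian of (2) is $\Lambda(Du-I)$, where $\Lambda=\operatorname{diag}(\bar\mu^\theta)$. Stability makes its trace nonpositive, so $\operatorname{tr}(\Lambda Du)\le\operatorname{tr}\Lambda\le N^2$. The diagonal entries of $Du$ are nonnegative, $\bar\mu^\theta\ge\bar\mu$, and $2(1-\varepsilon)\ge1$. This proves (4).

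By (6), $Du=PP^{\top}H$ for the following matrices. The matrix $H$ is block diagonal by state, with blocks $\tau^{-1}(\operatorname{diag}\mu(x,\cdot)-\mu(x,\cdot)\mu(x,\cdot)^\top)$. The matrix $P$ has $d$ columns for each message. Its row $(x,m)$ equals $\sqrt{2(1-\varepsilon)/W_m}\,(x-y_m)^\top$ in the columns of $m$ and is zero elsewhere.

The nonzero eigenvalues of $Du$ are those of the symmetric matrix $P^\top HP$. Hence $0$-stability is equivalent to $P^\top HP\preceq I$. Taking the trace of the diagonal block of message $m$ gives (5).

For existence, minimize the coercive function
$$F(y)=-(1-\varepsilon)\tau\sum_x\log\sum_me^{-|x-y_m|^2/\tau}+\frac\varepsilon N\sum_{x,m}|x-y_m|^2$$
over $(\mathbb R^d)^N$. The first-order condition says that $Q(x,m)=-|x-y_m|^2$ is a rest point. The second derivative in the direction $(v_m/\sqrt{W_m})_m$ is $2(|v|^2-v^\top P^\top HPv)$. It is nonnegative at a minimum, so this rest point is $0$-stable. $\square$

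### A.2 Proof of Theorem 1

Let $y_m^H$ be the posterior means under $\mu^H$. For spare messages, $y_m^H=0$.

**Lemma 2.** *There is $c_d'>0$ such that every state prefers the action it induces under $\mu^H$ to every other action in $\{y^H_m\}$ by at least $\Delta=c'_dK^{-3}$.*

*Proof.* We work in the units of $z$. The report $(i,+,k)$ is sent by
$$(4k-1)^{i-1}(4k+1)^{d-i}\ \text{ states of level }2k,\qquad (4k-1)^{i-1}(4k-3)^{d-i}\ \text{ states of level }2k-1 .$$
This pool is invariant under sign changes of the other coordinates. The report $(i,\pm,k)$ therefore induces the action $\pm(2k-1+w_{ik})e_i$, where
$$\frac{w_{ik}}{1-w_{ik}}=\Big(\frac{4k+1}{4k-3}\Big)^{d-i}.$$
These odds lie in $[1,5^{d-1}]$, and for consecutive $i$ they differ by a factor of at least $1+1/k$. Thus
$$\tfrac12\le w_{ik}\le1-\tfrac1C,\qquad w_{ik}-w_{i+1,k}\ge\tfrac1{Ck}.\tag{7}$$
Every nonzero action has norm greater than one, which settles the case $z=0$.

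Let $z$ have level $r\ge1$ and selected coordinate $i$, and put $k=\lceil r/2\rceil$. Relative to the action $0$, an action $ae_j$ yields the gain $z_j^2-(z_j-a)^2$. Put $\xi_j=1-w_{jk}$ if $r$ is even and $\xi_j=w_{jk}$ if $r$ is odd. The prescribed action gains $r^2-\xi_i^2\ge r^2-1+1/C$. There are three kinds of alternative.

- The action $0$, and any action on an axis $j$ with $|z_j|<r$, gain at most $(r-1)^2\le r^2-1$.
- If $|z_j|=r$, an action on axis $j$ with the wrong sign or the wrong $k$ has $|z_j-a|\ge1$. It gains at most $r^2-1$.
- If $|z_j|=r$ and $j\ne i$, the report $(j,\operatorname{sign}z_j,k)$ gains $r^2-\xi_j^2$. The tie-break gives $j>i$ when $r$ is even and $j<i$ when $r$ is odd. In both cases (7) gives $\xi_j^2-\xi_i^2\ge1/(Ck)$.

Dividing by $n^2$ restores the original units. $\square$

**Part 1.** Let $Q^H(x,m)=-|x-y_m^H|^2$ and $\mathcal B=\{Q:\|Q-Q^H\|_\infty\le\Delta/4\}$. By Lemma 2, on $\mathcal B$ we have
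$$\mu(x,m)\le\omega:=e^{-\Delta/(2\tau)}\quad\text{whenever }\mu^H(x,m)=0 .$$
The hypotheses give $\omega/\tau\le(4/\Delta)\,\varepsilon^{c_d'/(4c_d)}$. For small $c_d$ we also have $\varepsilon\le\Delta$, $\tau\le1$ and $N\le\varepsilon^{-d}$. We may therefore choose $c_d$ so that
$$\frac{N^3\omega}{\tau\varepsilon^2}\le\varepsilon^2.\tag{8}$$

Fix $Q\in\mathcal B$. If $m$ is not spare, then $W_m\ge1/2$, we have $|\mu(x,m)-\mu^H(x,m)|\le N\omega$ for all $x$, and
$$W_m(y_m-y_m^H)=(1-\varepsilon)\sum_x(\mu-\mu^H)(x,m)\,(x-y_m^H)-\varepsilon y_m^H .$$
If $m$ is spare, then $W_my_m=(1-\varepsilon)\sum_{x\ne0}\mu(x,m)x$, and so $|y_m|\le CN\omega/\varepsilon$. In both cases $|y_m-y^H_m|\le C\varepsilon$. For small $c_d$ it follows that $\|u(Q)-Q^H\|_\infty\le\Delta/8$.

Now consider (6). Its softmax factor is at most $N\omega$ in absolute value, unless $x'=0$ and $m$ is spare. In that case $|x'-y_m|\le CN\omega/\varepsilon$. Since $W_m\ge\varepsilon$, every entry of $Du$ is at most $CN\omega/(\tau\varepsilon^2)$ in absolute value. By (8), the absolute row sums are at most $1/2$ for small $c_d$.

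Hence $u$ is a $\frac12$-contraction of $\mathcal B$. It has a unique fixed point $Q^*$ there, and $\|Q^*-Q^H\|_\infty\le\Delta/8$. By Gershgorin's theorem, $Q^*$ is attracting. By uniqueness, $Q^*$ is invariant under permutations of the spare messages. In every state, $\mu^*$ and $\mu^H$ are therefore within total variation distance $N\omega\le\varepsilon^2$.

**Part 2.** This is the usual argument for asynchronous contractions (Tsitsiklis, 1994), applied locally. Put $b=\Delta/8$ and fix a large $j_0$. In each period, each pair is visited with probability at least $\varepsilon/N^2$. Since the shocks have full support, there is a positive probability that after $j_0N^2$ periods every pair has been visited $j_0$ times and $\|Q-Q^*\|_\infty\le b/2$.

From then on write $Q=D+E$, starting from $E=0$. At each visit, the relevant entries are updated by
$$D\leftarrow(1-\alpha_j)D+\alpha_ju(Q),\qquad E\leftarrow(1-\alpha_j)E+\alpha_j\eta .$$
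For a given pair, let $M$ be the running sum of its terms $\alpha_j\eta$ with $j>j_0$. This martingale converges almost surely. The difference $M-E$ is updated to $(1-\alpha_j)(M-E)+\alpha_jM$. Hence $\sup|E|\le2\sup|M|$ and $E\to0$. For large $j_0$, Kolmogorov's inequality gives $\sup\|E\|_\infty\le b/2$ with conditional probability at least $1/2$.

On this event, induction gives $\|D-Q^*\|_\infty\le b/2$ and $Q\in\mathcal B$ forever. Every pair is visited infinitely often, so
$$\limsup\|Q-Q^*\|_\infty\le\limsup\|u(Q)-Q^*\|_\infty\le\tfrac12\limsup\|Q-Q^*\|_\infty.$$
Thus $Q\to Q^*$.

**Part 3.** The expected gain over the action $0$ equals $d\sigma^2U(\mu^H)$. By the proof of Lemma 2, the gain in state $x$ lies between $\|x\|_\infty^2-h^2$ and $\|x\|_\infty^2$. Hence
$$U(\mu^H)\le\frac1{d\sigma^2}=\frac3d-\frac6{d(K+1)}.$$
As $K\to\infty$, we have $\mathbb E\|X\|_\infty^2\to d/(d+2)$ and $\sigma^2\to1/3$. Therefore $U(\mu^H)\to3/(d+2)$.

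Losses are at most $4d$, so the total variation bound of Part 1 gives $|U(\mu^*)-U(\mu^H)|\le12\varepsilon^2$. For small $c_d$, both conclusions carry over to $\mu^*$. $\square$

For $d=2$ there are $8r$ states of level $r$. This gives $U(\mu^H)\le3n(n+1)/(2n+1)^2<3/4$, the figure quoted in the text.

### A.3 Proof of Proposition 1

In this subsection constants may also depend on $K$. At a rest point $Q(x,m)=-|x-y_m|^2$. Since $\tau\to0$, the limit policy uses only nearest actions. The limit of (3) gives $\mathbb E[X\mid Y]=Y$. By (4) and $\bar\mu\ge\mu/2$,
$$\mu(x,m)^2\big(1-\mu(x,m)\big)|x-y_m|^2\le C\tau.\tag{9}$$
In particular,
$$0<\mu^0(x,m)<1\quad\Longrightarrow\quad y_m^0=x.\tag{10}$$

Call $m$ *idle* if $\mu(x,m)\le1/2$ for all $x$. After passing to a subsequence, either no message is ever idle, or some fixed message $m_0$ is always idle.

In the first case, each $m$ has a state $x(m)$ with $\mu(x(m),m)>1/2$. This map is injective, hence bijective, and we may take it to be constant along the sequence. For $x\neq x(m)$ we have $\mu^0(x,m)\le1/2$, so $\mu^0(x,m)(x-y_m^0)=0$ by (10). The limit of (3) then gives $y_m^0=x(m)$. Every state is thus an available action, and $Y=X$.

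In the second case, (3) and (9) give $\varepsilon|y_{m_0}|\le C\sqrt\tau$, so $y^0_{m_0}=0$. For $x\ne0$, the distance $|x-y_{m_0}|$ is then eventually bounded away from zero. Using $\bar\mu\ge\varepsilon/N$ in (4) gives $\mu(x,m_0)\le C\tau W_{m_0}/\varepsilon$ for these $x$. Since $W_{m_0}y_{m_0}=(1-\varepsilon)\sum_x\mu(x,m_0)x$, we obtain $|y_{m_0}|\le C\tau/\varepsilon$. Hence $|y_{m_0}|^2/\tau\to0$.

Suppose that $y^0_m=0$ and that $G=\{x\ne0:\mu^0(x,m)>0\}$ is nonempty. By (10), $\mu^0(x,m)=1$ on $G$, so $m\ne m_0$. The limit of (3) gives $\sum_{x\in G}x=0$. Therefore
$$\prod_{x\in G}\frac{\mu(x,m)}{\mu(x,m_0)}=\exp\Big(|G|\,\frac{|y_{m_0}|^2-|y_m|^2}{\tau}\Big).$$
The right side is bounded, while every factor on the left tends to infinity. This contradiction shows that $Y=0$ only if $X=0$. $\square$

### A.4 Proof of Theorem 2

By compactness and the continuity of $U$, it suffices to show that $U(\mu^0)>1/(16d)$ for every limit in Proposition 1. This is clear in case 1, so assume case 2.

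Rescale states and actions by $1/\sigma$, and put $v=\mathbb E|Y|^2=d\,U(\mu^0)$. Suppose that $v\le1/16$. Define
$$f(x)=\max_m\big(2\langle x,y_m^0\rangle-|y_m^0|^2\big).$$
Since $0$ is an available action, $f\ge0$. Since $Y$ is both a nearest action and a posterior mean, $\mathbb E[f(X)\mid Y]=|Y|^2$.

Let $S=\{|Y|\le1\}$, so that $\mathbb P(S^c)\le1/16$. Let $y$ be a value of largest norm taken by $Y$ on $S$, and put $a=|y|\le1$. We have $a>0$, because $\mathbb P(Y=0)\le\mathbb P(X=0)\le1/3$.

The variable $Z=\langle X,y\rangle/a$ is symmetric and has variance one. Each rescaled coordinate has fourth moment at most $1/\sigma^2<3$, so independence gives $\mathbb EZ^4\le3$. By Hölder's inequality,
$$2\,\mathbb EZ_+=\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac1{\sqrt3}.$$
We also have
$$f(X)\ge(2aZ-a^2)\mathbf 1_{Z>0}.\tag{11}$$

First integrate (11) over $S$. By Cauchy–Schwarz, $\mathbb E[Z_+;S^c]\le1/\sqrt{32}$. Thus
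$$a^2\ge\mathbb E[|Y|^2;S]=\mathbb E[f(X);S]\ge\frac a{\sqrt3}-\frac a{\sqrt8}-\frac{a^2}2 .$$
It follows that $a\ge\frac23(3^{-1/2}-8^{-1/2})>1/7$.

Next integrate (11) over all states, which gives $v\ge a/\sqrt3-a^2/2$. This concave function of $a$ exceeds $0.07$ at both $a=1/7$ and $a=1$. Hence $v>1/16$, a contradiction. $\square$

### A.5 Proof of Theorem 3

Write $\mu_m(x)=\mu(x,m)$. Let $X_K$ be the state, and let $Y_K=y_m$ with $m$ drawn from $\mu(X_K,\cdot)$. Put
$$p_m=\mathbb E\mu_m(X_K),\qquad q_m=W_m/N=(1-\varepsilon)p_m+\varepsilon/N.$$
Then $\sum_mq_m=1$ and $p_m\le 2q_m$, and (5) reads
$$\mathbb E\big[\mu_m(1-\mu_m)\,|X_K-y_m|^2\big]\le d\,\tau q_m.\tag{12}$$
The hypotheses imply that $Ne^{-c/\tau}/\tau\to0$ for every $c>0$.

**The limit language.** Every subsequence has a further subsequence along which $\{y_m\}$ converges in Hausdorff distance to a compact set $\mathcal A\subset\Omega$, and $(X_K,Y_K)$ converges in law to some $(X,Y)$. From now on $X$ denotes this limit, which is uniform on $\Omega$.

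The softmax satisfies $\mathbb E|X_K-Y_K|^2\le\mathbb E\min_m|X_K-y_m|^2+\tau\log N$. Hence $Y$ is almost surely a nearest point to $X$ in $\mathcal A$. By (3), $\mathbb E[(X_K-Y_K)\psi(Y_K)]\to0$ for every continuous $\psi$, so $\mathbb E[X\mid Y]=Y$. It suffices to prove that $\mathcal A=\Omega$, since then $\mathbb E|X_K-Y_K|^2\to0$.

The function
$$f(x)=\max_{y\in\mathcal A}\big(2\langle x,y\rangle-|y|^2\big)=|x|^2-\operatorname{dist}(x,\mathcal A)^2$$
is convex. At almost every $x$ it is differentiable, the nearest point $y(x)$ is unique, and $\nabla f(x)=2y(x)$.

For $y\in\mathcal A$, let $V(y)$ be the convex set of points of $\Omega$ to which $y$ is nearest, and let $R(y)=\max_{x\in V(y)}|x-y|$. Put $\pi(y)=\mathbb P(Y=y)=|V(y)|/|\Omega|$. Call $y$ an *atom* if $\pi(y)>0$. An atom is the centroid of $V(y)$.

**Two grid estimates.** For neighboring grid points $x$ and $x'$,
$$\frac{\mu_m(x)}{\mu_m(x')}=\sum_{m'}\mu_{m'}(x)\,e^{2\langle x'-x,\,y_{m'}-y_m\rangle/\tau}.$$
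The exponents are at most $4h/\tau\le16$ in absolute value. Therefore
$$|\mu_m(x')-\mu_m(x)|\le C\,\frac h\tau\,\mu_m(x)\sum_{m'}\mu_{m'}(x)\,|y_m-y_{m'}|.\tag{13}$$
Next, let $Z$ be a grid box with at most $L$ points per side, and let $\bar g$ be the average of a function $g$ on $Z$. Averaging one coordinate at a time gives
$$\sum_{x\in Z}|g(x)-\bar g|\le L\sum_{\text{edges }xx'\text{ of }Z}|g(x)-g(x')|.\tag{14}$$

**Lemma 3 (Pools are round).** *Almost surely, $Y=X$ or $Y$ is an atom. There is $\kappa\in(0,1]$ such that $B(y,\kappa R(y))\subset V(y)$ for every atom $y$.*

*Proof.* Fix $a,\delta>0$. We first show that, uniformly over messages with $p_m\le a$,
$$\mathbb E\big[\mu_m(X_K);|X_K-y_m|>\delta\big]\le\big(Ca^{1/d}/\delta+o(1)\big)\,q_m.\tag{15}$$
We may assume that $\delta\le2\sqrt d$ and that $a^{1/d}/\delta$ is below a small constant, since otherwise (15) is trivial.

Put $L=\lceil K(4a)^{1/d}\rceil$, and partition the grid into boxes with between $L$ and $2L$ points per side. For large $K$, each box has diameter at most $\delta/2$. The average of $\mu_m$ on each box is at most $1/4$. Keep the boxes that meet $\{|x-y_m|>\delta\}$.

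On these boxes $|x-y_m|>\delta/2$. Separating out the messages $m'$ with $|x-y_{m'}|>2|x-y_m|$ gives
$$\sum_{m'}\mu_{m'}(x)|y_m-y_{m'}|\le3\big(1-\mu_m(x)\big)|x-y_m|+CNe^{-3\delta^2/(4\tau)} .$$
By (12) and (13), the sum of $|\mu_m(x)-\mu_m(x')|$ over the edges of these boxes is at most $CNh(1/\delta+o(1))q_m$. By (14), the number of their points with $\mu_m\ge1/2$ is at most $8L$ times this sum. By (12), the points with $\mu_m<1/2$ contribute at most $2d\tau q_m/\delta^2$ to the left side of (15). Since $Lh\le Ca^{1/d}$ for large $K$, (15) follows.

Let $O$ be an open set whose closure contains no atom of mass at least $a$. For large $K$, every message with $y_m\in O$ has $p_m\le a$, since otherwise such an atom would arise in the limit. Summing (15) over these messages and passing to the limit gives
$$\mathbb P(Y\in O,\ |X-Y|>\delta)\le Ca^{1/d}\delta^{-1}\,\mathbb P(Y\in\bar O).\tag{16}$$
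Let $O$ increase to the complement of the finitely many atoms of mass at least $a$. Then let $a\to0$, and finally $\delta\to0$. This proves the first assertion.

Now fix an atom $y$, take $a=2\pi(y)$, and let $O$ shrink to $y$. By (16), a ball $B=B(y,\delta_0)$ with $\delta_0=C\pi(y)^{1/d}$ contains at least two thirds of the volume of $V(y)$.

For $x\in V(y)$, consider the image of $V(y)\cap B$ under $z\mapsto z+(x-z)/(4d)$. It lies in $V(y)$ and has at least half the volume of $V(y)$, so it meets $B$. This forces $|x-y|\le(8d+1)\delta_0$. Hence $|V(y)|\ge R(y)^d/C$.

The width of $V(y)$ in any direction is therefore at least $|V(y)|/(2R(y))^{d-1}\ge R(y)/C$. By the Minkowski–Radon inequality, the distance from the centroid of a convex body to a supporting hyperplane is at least $1/(d+1)$ times the width in that direction. This gives the inscribed ball. $\square$

**Lemma 4.** *The set $\mathcal A$ is infinite.*

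*Proof.* Suppose that it is finite, and assign each message to the point of $\mathcal A$ nearest to its action. Since $N\to\infty$, along a subsequence some fixed $y\in\mathcal A$ is assigned a set $I$ of at least two messages. Their actions converge uniformly to $y$. The point $y$ is an atom, so it is interior to $\Omega$.

Choose $r>0$ so that the cube $y+[-2r,2r]^d$ lies in $\Omega$ and all its points are strictly closer to $y$ than to the rest of $\mathcal A$. On this cube, messages outside $I$ have total probability at most $Ne^{-c/\tau}$ for some $c>0$.

Let $Z$ consist of the grid points of the cube with $\|x-y\|_\infty\ge r$. For large $K$, every action is at distance at least $r/2$ from $Z$. Summing (12) over $m$ gives
$$\mathbb E\Big[1-\sum_m\mu_m(X_K)^2;\ X_K\in Z\Big]=O(\tau).\tag{17}$$
Actions in $I$ differ by $o(1)$. So (13) and (17) give
$$\frac1N\sum_{\text{edges }xx'\text{ of }Z}\ \sum_m|\mu_m(x)-\mu_m(x')|=o(h).$$

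The set $Z$ is the union of the $2d$ boxes on which $\pm(x_i-y_i)\ge r$. Boxes with different $i$ overlap in a fraction of the grid that is bounded away from zero, and $d\ge2$. By (14), there is therefore a probability vector $\hat\mu$, depending on $K$, such that
$$\mathbb E\big[\|\mu(X_K,\cdot)-\hat\mu\|_1;\ X_K\in Z\big]\to0.$$
By (17), the largest entry of $\hat\mu$ tends to one. Thus the average of $\mu_{m_1}$ over $Z$ tends to one for some $m_1\in I$.

Take another message $m_2\in I$. We have $\mu_{m_2}\ge\mu_{m_1}$ on a half-space whose boundary passes through $(y_{m_1}+y_{m_2})/2$. This midpoint tends to $y$, so the half-space contains a fraction $1/2-o(1)$ of $Z$. On that part $\mu_{m_1}\le1/2$, a contradiction. $\square$

**Lemma 5 (Precision spreads).** *Every accumulation point of $\mathcal A$ has a neighborhood in $\Omega$ that is contained in $\mathcal A$.*

*Proof.* Translate the accumulation point to $0$, and define $f$ in the new coordinates. Then $0\le f(x)\le|x|^2$. Choose $r_0>0$ so that $\Omega$ agrees with a cone inside $B(0,r_0)$. Let $\Sigma$ be the set of unit vectors of this cone, with surface measure $|\Sigma|>0$.

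By Lemma 3, an atom $y$ is at distance at least $\kappa R(y)$ from the rest of $\mathcal A$. In particular, $y\neq0$ and $|y|\ge\kappa R(y)$. With $c=\kappa/(1+\kappa)$, it follows that
$$c|x|\le|y(x)|\le2|x|\qquad\text{for almost every }x\in\Omega.\tag{18}$$

*Step 1: coordinates along rays.* For $e\in\Sigma$, put $\varphi(t)=f(te)$ and $\gamma(t)=t\varphi'(t)-\varphi(t)$, using right derivatives. Convexity makes $\gamma$ nondecreasing. For almost every $e$, we have $\gamma(t)=|y(te)|^2$ for almost every $t<r_0$, and so $c^2t^2\le\gamma(t)\le4t^2$ by (18). We consider only these directions. Since $(\varphi/t)'=\gamma/t^2$, we also have $c^2t^2\le\varphi(t)\le t^2$.

For $0<\rho<\rho_0:=cr_0$, define
$$T(\rho)=\sup\{t<r_0:\gamma(t)\le\rho^2\},\qquad s(\rho)=\min_{0<t\le r_0}\frac{\varphi(t)+\rho^2}{2t}.$$
The minimand has derivative $(\gamma(t)-\rho^2)/(2t^2)$, so the minimum is attained at $T(\rho)$. Moreover, $s$ is a concave function of $\rho^2$ with supergradient $1/(2T)$. Hence $s'=\rho/T$ almost everywhere. Set
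$$\lambda=T/\rho\in[\tfrac12,\tfrac1c],\qquad\beta=s/\rho\in[c,1],\qquad\nu=\lambda\beta .$$
Then $\beta$ is locally Lipschitz in $\rho$, uniformly in $e$, and $\rho\beta'=1/\lambda-\beta$.

*Step 2: a monotone quantity.* Put $G=\int_0^T\gamma\,t^{d-1}dt$. Integration by parts and Fubini's theorem give, respectively,
$$G=T^d\varphi(T)-(d+1)\int_0^T\varphi\,t^{d-1}dt,\qquad G=\frac{\rho^2T^d}d-\frac2d\int_0^\rho rT(r)^d\,dr .$$
Let $k_d=\frac{d+2}{d(d+1)}$. Combining these identities with $\varphi(T)=2sT-\rho^2$ yields
$$\frac12\int_0^T(\varphi-\gamma)\,t^{d-1}dt=\frac{sT^{d+1}}{d+1}-\frac{\rho^2T^d}d+k_d\int_0^\rho rT(r)^d\,dr .$$
By (18), the integral of the left side over $\Sigma$ is the integral of $\langle x-y(x),y(x)\rangle$ over $\{x\in\Omega:|y(x)|\le\rho\}$. This vanishes because $\mathbb E[X\mid Y]=Y$. Hence
$$\Psi(\rho):=\int_\Sigma\Big(\frac{\beta\lambda^{d+1}}{d+1}-\frac{\lambda^d}d\Big)=-k_d\,\rho^{-d-2}\int_0^\rho r\Big(\int_\Sigma T(r)^d\Big)dr .$$
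So $\Psi$ is locally Lipschitz, and almost everywhere
$$\rho\Psi'=-(d+2)\Psi-k_d\int_\Sigma\lambda^d=d\,k_d\int_\Sigma\lambda^{d+1}\Big(\frac1\lambda-\beta\Big).$$

Define $\Phi=\Psi+k_d\int_\Sigma\beta^{-d}$. Then
$$\rho\Phi'=d\,k_d\int_\Sigma\big(\lambda^{d+1}-\beta^{-d-1}\big)\Big(\frac1\lambda-\beta\Big)=-d\,k_d\int_\Sigma\frac{(\nu^{d+1}-1)(\nu-1)}{\beta^d\,\nu}\le-\int_\Sigma(\nu-1)^2.\tag{19}$$
The function $\nu^{d+1}/(d+1)-\nu^d/d+k_d$ has minimum $1/d$, attained at $\nu=1$. Therefore
$$\Phi=\int_\Sigma\beta^{-d}\Big(\frac{\nu^{d+1}}{d+1}-\frac{\nu^d}d+k_d\Big)\ge\frac1d\int_\Sigma\beta^{-d}\ge\frac{|\Sigma|}d.\tag{20}$$
The bounds on $\lambda$ and $\beta$ make $\Phi$ bounded. So (19) gives
$$\int_0^{\rho_0}\int_\Sigma(\nu-1)^2\,\frac{d\rho}\rho<\infty.\tag{21}$$

*Step 3: pools near $0$ are small.* We claim that $R(y)/|y|\to0$ as atoms $y$ tend to $0$. Otherwise, Lemma 3 gives $\zeta\in(0,1/2]$ and atoms $y$ with $r=|y|$ arbitrarily small and $B(y,2\zeta r)\subset V(y)$.

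Take a unit vector $e$ with $|e-y/r|<\zeta$. The segment from $re$ to $(1+\zeta)re$ lies in that ball. Hence $e\in\Sigma$ and $T(r)\ge(1+\zeta)r$. Since $\varphi(t)\ge2t\langle e,y\rangle-r^2$, we also have $s(\rho)\ge\langle e,y\rangle\ge(1-\zeta^2/2)r$ for $\rho\ge r$. For $r\le\rho\le(1+\zeta/8)r$, it follows that
$$\nu=\frac{Ts}{\rho^2}\ge\frac{(1+\zeta)(1-\zeta^2/2)}{(1+\zeta/8)^2}\ge1+\frac\zeta4 .$$
The part of the integral (21) over $(0,2r)$ is thus bounded away from zero for arbitrarily small $r$. This is impossible, which proves the claim.

*Step 4: conclusion.* By Step 3, Lemma 3 and (18), we have $|x-y(x)|=o(|x|)$ as $x\to0$ outside a null set. Hence $\gamma(t)/t^2\to1$ and $\varphi(t)/t^2\to1$. It follows that $\lambda,\beta\to1$ and $\Phi(\rho)\to|\Sigma|/d$ as $\rho\to0$.

By (19), $\Phi$ is nonincreasing. By (20), it therefore equals $|\Sigma|/d$ throughout $(0,\rho_0)$. Again by (20), for each such $\rho$ we have $\beta=1$ for almost every $e$. Taking $t=\rho$ in the definition of $s$ then gives $f(\rho e)\ge\rho^2$, which means that $\rho e\in\mathcal A$. Since $\mathcal A$ is closed, it contains $\Omega\cap B(0,\rho_0)$. $\square$

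The set of accumulation points of $\mathcal A$ is closed. It is nonempty by Lemma 4 and open in $\Omega$ by Lemma 5. Since $\Omega$ is connected, $\mathcal A=\Omega$, which proves Theorem 3. $\square$
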